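\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\title{Gaussian moments of ReLU multi-layer perceptrons: A proof from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Thompson and McCrory for the product moment of two ReLU units with jointly Gaussian input. Multiplying two linear equations together yields a pointwise identity for the bivariate Gaussian density, and the formula is the integral of this identity, term by term. No truncated moment is quoted or computed along the way, and no recurrence, generating function or smoothing is used.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trained regression model that is given an uncertain input returns an uncertain prediction, and a user of the model needs to know how large that uncertainty is. For a multi-layer perceptron (MLP) with one hidden layer of ReLU units and Gaussian input, Thompson and McCrory~\cite{tm} give the mean and variance of the prediction exactly. Their main result~\cite[Theorem 2]{tm} expresses the expected product of two hidden units as a sum of four terms.

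Their proof rescales a formula of Kan and Robotti~\cite{kr} for the product moment of a truncated bivariate Gaussian, and multiplies it by the probability of the truncation region. The integration is therefore contained in the quoted formula, which in turn rests on a recurrence between moments of different orders and dimensions.

In this paper we prove the theorem directly, under the same hypotheses. The quantity sought is an integral over a quadrant. We show that its \emph{integrand} is already a sum of four terms with the required coefficients, together with two derivatives that integrate to zero. The four terms give the mass of the quadrant, the integrals of the density along its two edges, and the value of the density at its corner. The only tools needed are the product rule, Fubini's theorem and the fundamental theorem of calculus.

A one-dimensional version of the identity gives the moments of a single unit and also the case of perfect correlation, which is treated in~\cite{tm} by three lemmas and a limiting argument. We thus obtain all the analytical results of~\cite{tm} from first principles.

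\subsection{Paper structure}

Earlier derivations are discussed in Section~\ref{related}. Section~\ref{architecture} fixes the model and Section~\ref{results} states the results. In Section~\ref{comparison} we compare our argument with the shortest earlier one known to us, and we conclude in Section~\ref{conclusions}. The whole proof of the main theorem is in Appendix~\ref{proof}, and the remaining cases are in Appendix~\ref{corner}.

\section{Related work}\label{related}

The work closest to ours in method is that of Kan and Robotti~\cite{kr}. They differentiate the Gaussian density, multiply by a monomial and integrate by parts over a rectangle, so that each truncated moment is reduced to moments of lower order or dimension. Our starting point is the same classical fact, that the logarithmic gradient of a Gaussian density is affine, which also underlies Stein's lemma~\cite{stein}. The removal of boundary terms by a factor vanishing at the truncation point is also an old device; see for example Honor\'e~\cite{honore}. What we add is the step of multiplying the two gradient equations \emph{by each other} before integrating. To our knowledge the resulting identity (Lemma~\ref{lem:identity}) has not been used for this purpose before. We claim no novelty for the moment formulas themselves.

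Indeed, the moments of a truncated bivariate Gaussian go back to Rosenbaum~\cite{rosenbaum}, who used direct integration, and to Tallis~\cite{tallis}, who differentiated the moment generating function. Muth\'en~\cite{muthen} treated two-sided truncation and censoring. A survey of this literature is given in~\cite{mw}.

In the neural network literature, the moments of a single unit appear in~\cite{fh}, the zero-mean product moment is the arc-cosine kernel of~\cite{cs}, and a series for general means is given in~\cite{wright}. Kuang and Lin~\cite{kl} reach a closed form by applying Stein's lemma repeatedly to the smooth GELU activation and then passing to the ReLU by dominated convergence. The closed form is also recorded, as a truncated Gaussian moment, in~\cite[Appendix E.3.2]{mb}.

\section{Neural network architecture}\label{architecture}

We keep the model and notation of~\cite{tm}. An input $V\in\RR^m$ is mapped to an output $Y\in\RR$ through $p$ hidden units by
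$$W=A^TV+c,\qquad X=W_+,\qquad Y=\beta^TX+d.$$
Here $A\in\RR^{m\times p}$, $c,\beta\in\RR^p$ and $d\in\RR$ are fixed, and the ReLU $w_+:=\max(w,0)$ acts on each component.

\section{Analytical uncertainty propagation results}\label{results}

Let $V$ be Gaussian with mean $\lambda$ and covariance $\Lambda$, so that $W$ is Gaussian with mean $\mu=A^T\lambda+c$ and covariance $\Sigma=A^T\Lambda A$. By linearity,
$$\EE Y=d+\sum_i\beta_i\,\EE X_i,\qquad \mathrm{Var}\,Y=\sum_{i,j}\beta_i\beta_j\left(\EE X_iX_j-\EE X_i\,\EE X_j\right),$$
and so only the first and second moments of $X$ are needed.

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function, and put $\sigma_i=\sqrt{\Sigma_{ii}}$. The moments of a single unit are well known.

\begin{theorem}[{\cite{fh}; \cite[Theorem 1]{tm}}]\label{thm:single}
If $\sigma_i>0$, then
$$\EE X_i=\sigma_i\phi\left(\frac{\mu_i}{\sigma_i}\right)+\mu_i\Phi\left(\frac{\mu_i}{\sigma_i}\right),\qquad
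\EE X_i^2=\mu_i\sigma_i\phi\left(\frac{\mu_i}{\sigma_i}\right)+(\mu_i^2+\sigma_i^2)\Phi\left(\frac{\mu_i}{\sigma_i}\right).$$
\end{theorem}

The result for two units needs some more notation. For $|\rho|<1$, let
\begin{equation}\label{density}
\phi_2(x,y;\rho)=\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\left(-\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\right)
=\frac{\phi(x)}{\sqrt{1-\rho^2}}\,\phi\left(\frac{y-\rho x}{\sqrt{1-\rho^2}}\right)
\end{equation}
be the standard bivariate Gaussian density, and let $\Phi_2(x,y;\rho)$ be its distribution function. Whenever the denominators are nonzero, put
$$\rho_{ij}=\frac{\Sigma_{ij}}{\sigma_i\sigma_j},\qquad
\omega_{ij}=\frac{\mu_i\sigma_j-\rho_{ij}\mu_j\sigma_i}{\sigma_i\sigma_j\sqrt{1-\rho_{ij}^2}}.$$

\begin{theorem}[{\cite[Theorem 2]{tm}}]\label{thm:main}
If $i\neq j$, $\sigma_i,\sigma_j>0$ and $|\rho_{ij}|<1$, then
\begin{align}
\EE X_iX_j&=\mu_j\sigma_i\phi\left(\frac{\mu_i}{\sigma_i}\right)\Phi(\omega_{ji})+\mu_i\sigma_j\phi\left(\frac{\mu_j}{\sigma_j}\right)\Phi(\omega_{ij})\nonumber\\
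&\quad+\sigma_i\sigma_j(1-\rho_{ij}^2)\,\phi_2\left(\frac{\mu_i}{\sigma_i},\frac{\mu_j}{\sigma_j};\rho_{ij}\right)
+(\mu_i\mu_j+\rho_{ij}\sigma_i\sigma_j)\,\Phi_2\left(\frac{\mu_i}{\sigma_i},\frac{\mu_j}{\sigma_j};\rho_{ij}\right).\label{main}
\end{align}
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{proof}, without using Theorem~\ref{thm:single}. Appendix~\ref{corner} covers zero variance and perfect correlation, and yields Theorem~\ref{thm:single} as a by-product.

From now on, for fixed $i$ and $j$ with $\sigma_i,\sigma_j>0$, we abbreviate
$$a=\frac{\mu_i}{\sigma_i},\qquad b=\frac{\mu_j}{\sigma_j},\qquad \rho=\rho_{ij},\qquad Q=(-\infty,a)\times(-\infty,b),$$
and we write $f(x,y)=\phi_2(x,y;\rho)$ when $|\rho|<1$. The variables $Z_i=(\mu_i-W_i)/\sigma_i$ and $Z_j=(\mu_j-W_j)/\sigma_j$ are jointly Gaussian with zero mean, unit variance and correlation $\rho$, and
\begin{equation}\label{standard}
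X_i=\sigma_i(a-Z_i)_+,\qquad X_j=\sigma_j(b-Z_j)_+.
\end{equation}

\section{Comparison of the derivations}\label{comparison}

Nothing in this section is used in the proofs. The shortest complete earlier derivation known to us is the recurrence of~\cite{kr}, stripped of everything that the bivariate case does not need. It amounts to repeated use of Stein's lemma. Writing $M_{kl}=\iint_Q(a-x)^k(b-y)^lf$, one wants $M_{11}$, and establishes in turn
\begin{align*}
M_{11}&=aM_{01}+\rho M_{00}+\int_{-\infty}^b(b-y)f(a,y)\,dy,\\
M_{01}&=bM_{00}+\rho\,\phi(a)\Phi(\omega_{ji})+\phi(b)\Phi(\omega_{ij}),\\
\int_{-\infty}^b(b-y)f(a,y)\,dy&=(b-\rho a)\phi(a)\Phi(\omega_{ji})+\sqrt{1-\rho^2}\,\phi(a)\phi(\omega_{ji}).
\end{align*}
These are three separate moment calculations. The first creates two auxiliary problems, a bivariate truncated mean and a conditional rectified mean, which the other two solve. One then substitutes back, cancels the terms $\pm\rho a\,\phi(a)\Phi(\omega_{ji})$ and rewrites the last term using $\phi_2$. Only at that point does the symmetry between the two units reappear.

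Our proof replaces the three calculations by one product of linear equations. Neither auxiliary moment arises, since the only function left to integrate is the density itself. The two units are treated symmetrically, and nothing has to be substituted, cancelled or regrouped after the integration.

The other routes need more apparatus. The method of~\cite{tallis} differentiates a quadrant probability twice with respect to parameters, and needs both first moments in order to shift the origin. The method of~\cite{kl} first solves the harder GELU problem. Price's theorem~\cite{price} gives $\partial M_{11}/\partial\rho=\Phi_2(a,b;\rho)$, which still has to be integrated in $\rho$ and matched with an initial value from Theorem~\ref{thm:single}.

\section{Conclusions}\label{conclusions}

We have obtained the product moment of two ReLU units, and hence the output variance of a single-hidden-layer MLP, by integrating one elementary identity. The proof also explains the shape of (\ref{main}): it has one term for each edge of the region where both units are active, one for its corner and one for its interior.

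The identity holds on the whole plane, so it can equally be integrated over the other three quadrants with corner $(a,b)$, as is needed for the leaky ReLU. It relies on the input to the layer being Gaussian, and so it does not address exact propagation through further hidden layers.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{proof}

We begin with the pointwise identity. Subscripts $x$ and $y$ denote partial derivatives.

\begin{lemma}\label{lem:identity}
Let $|\rho|<1$ and $f(x,y)=\phi_2(x,y;\rho)$. Then, for all real $a,b,x,y$,
\begin{equation}\label{identity}
\begin{split}
(a-x)(b-y)f&=bf_x+af_y+(1-\rho^2)f_{xy}+(ab+\rho)f\\
&\quad+\rho\,[(a-x)f]_x+\rho\,[(b-y)f]_y.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{density}), $f_x=uf$ and $f_y=vf$, where $u=(\rho y-x)/(1-\rho^2)$ and $v=(\rho x-y)/(1-\rho^2)$. Since $u+\rho v=-x$ and $v+\rho u=-y$, we have
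$$(a-x)-\rho v=a+u,\qquad (b-y)-\rho u=b+v.$$
Multiplying these two equations together gives
$$(a-x)(b-y)=bu+av+(1-\rho^2)uv+ab+\rho(a-x)u+\rho(b-y)v.$$
Multiplied by $f$, this is (\ref{identity}), because the product rule gives
\begin{gather*}
(1-\rho^2)uvf=(1-\rho^2)f_{xy}-\rho f,\\
(a-x)uf=[(a-x)f]_x+f,\qquad (b-y)vf=[(b-y)f]_y+f.\qedhere
\end{gather*}
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:} By (\ref{standard}), $\EE X_iX_j$ is $\sigma_i\sigma_j$ times the integral of (\ref{identity}) over $Q$. Every function involved is a polynomial times $f$, so it is integrable and vanishes at infinity. We may therefore integrate each derivative first in its own variable.

The last two terms of (\ref{identity}) integrate to zero, since $(a-x)f$ vanishes at $x=a$ and $(b-y)f$ vanishes at $y=b$. The second form of (\ref{density}) gives
$$\iint_Qf_x=\int_{-\infty}^bf(a,y)\,dy=\phi(a)\,\Phi\left(\frac{b-\rho a}{\sqrt{1-\rho^2}}\right)=\phi(a)\Phi(\omega_{ji}),$$
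and by symmetry $\iint_Qf_y=\phi(b)\Phi(\omega_{ij})$. Finally, $\iint_Qf_{xy}=f(a,b)$ and $\iint_Qf=\Phi_2(a,b;\rho)$. Hence
$$\frac{\EE X_iX_j}{\sigma_i\sigma_j}=b\,\phi(a)\Phi(\omega_{ji})+a\,\phi(b)\Phi(\omega_{ij})+(1-\rho^2)\phi_2(a,b;\rho)+(ab+\rho)\Phi_2(a,b;\rho),$$
which is (\ref{main}).\hfill$\Box$

\section{Corner cases and single units}\label{corner}

\subsection{The case of zero variance}

If $\sigma_i=0$, then $X_i=(\mu_i)_+$ almost surely. Thus $\EE X_i=(\mu_i)_+$, and $\EE X_iX_j=(\mu_i)_+\,\EE X_j$ for every $j$, including $j=i$.

\subsection{The case of perfect correlation}

Here we use the one-dimensional counterpart of Lemma~\ref{lem:identity}.

\begin{lemma}\label{lem:one}
For any real $a,b,\rho$, let $g(x)=[b+\rho(a-x)]\phi(x)$. Then
\begin{equation}\label{one}
(a-x)(b-\rho x)\phi(x)=g'(x)+(ab+\rho)\phi(x).
\end{equation}
\end{lemma}

\begin{proof}
Since $\phi'(x)=-x\phi(x)$, we have $g'(x)=(-\rho-bx-\rho ax+\rho x^2)\phi(x)$.
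\end{proof}

Let $H(t)$ equal $0$, $\frac12$ or $1$ according as $t<0$, $t=0$ or $t>0$.

\begin{theorem}[{\cite[Theorem 3]{tm}}]\label{thm:degenerate}
Suppose $\sigma_i,\sigma_j>0$. If $\rho_{ij}=1$, then
\begin{equation}\label{plus}
\frac{\EE X_iX_j}{\sigma_i\sigma_j}=H(a-b)\,a\phi(b)+[1-H(a-b)]\,b\phi(a)+(ab+1)\Phi(\min(a,b)).
\end{equation}
If $\rho_{ij}=-1$, then
\begin{equation}\label{minus}
\frac{\EE X_iX_j}{\sigma_i\sigma_j}=H(a+b)\,[a\phi(b)+b\phi(a)]+(ab-1)\max[\Phi(a)+\Phi(b)-1,0].
\end{equation}
\end{theorem}

\begin{proof}
We have $\EE(Z_j-\rho Z_i)^2=1-\rho^2=0$, so $Z_j=\rho Z_i$ almost surely. By (\ref{standard}), the left-hand side in each case is the integral of (\ref{one}) over $I=\{x:x<a,\ \rho x<b\}$.

If $\rho=1$, then $I=(-\infty,\min(a,b))$. We have $g(a)=b\phi(a)$ and $g(b)=a\phi(b)$, and these agree when $a=b$. This gives (\ref{plus}).

If $\rho=-1$ and $a+b>0$, then $I=(-b,a)$ and $g(a)-g(-b)=b\phi(a)+a\phi(b)$, which gives (\ref{minus}). If $\rho=-1$ and $a+b\le0$, then $I$ is empty. The right-hand side of (\ref{minus}) also vanishes, since $\Phi(a)+\Phi(b)\le1$, and since $a\phi(b)+b\phi(a)=0$ when $a+b=0$.
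\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

Integrate (\ref{one}) over $(-\infty,a)$, first with $(b,\rho)=(1,0)$ and then with $(b,\rho)=(a,1)$. This gives
$$\EE(a-Z_i)_+=\phi(a)+a\Phi(a),\qquad \EE(a-Z_i)_+^2=a\phi(a)+(a^2+1)\Phi(a).$$
Multiplying by $\sigma_i$ and $\sigma_i^2$ respectively completes the proof.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{cs} Y. Cho and L. K. Saul. Kernel methods for deep learning. In \emph{Advances in Neural Information Processing Systems 22}, 2009.

\bibitem{fh} B. J. Frey and G. E. Hinton. Variational learning in nonlinear Gaussian belief networks. \emph{Neural Computation}, 11(1):193--213, 1999.

\bibitem{honore} B. E. Honor\'e. IV estimation of panel data Tobit models with normal errors. Manuscript, 1998; arXiv:2401.04803.

\bibitem{kr} R. Kan and C. Robotti. On moments of folded and truncated multivariate normal distributions. \emph{Journal of Computational and Graphical Statistics}, 26(4):930--934, 2017.

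\bibitem{kl} S. Kuang and X. Lin. Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307, 2026.

\bibitem{mw} B. G. Manjunath and S. Wilhelm. Moments calculation for the doubly truncated multivariate normal density. arXiv:1206.5387, 2012.

\bibitem{mb} H. Mobahi and P. L. Bartlett. Hilbert Operator for Progressive Encoding (HOPE): A mathematical framework for deconstructing learned representations in deep networks. arXiv:2607.21366, 2026.

\bibitem{muthen} B. Muth\'en. Moments of the censored and truncated bivariate normal distribution. \emph{British Journal of Mathematical and Statistical Psychology}, 43:131--143, 1990.

\bibitem{price} R. Price. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4(2):69--72, 1958.

\bibitem{rosenbaum} S. Rosenbaum. Moments of a truncated bivariate normal distribution. \emph{Journal of the Royal Statistical Society, Series B}, 23:405--408, 1961.

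\bibitem{stein} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem{tallis} G. M. Tallis. The moment generating function of the truncated multi-normal distribution. \emph{Journal of the Royal Statistical Society, Series B}, 23:223--229, 1961.

\bibitem{tm} A. Thompson and M. McCrory. Uncertainty propagation through trained multi-layer perceptrons: Exact analytical results. arXiv:2601.16830, 2026.

\bibitem{wright} O. Wright, Y. Nakahira and J. M. F. Moura. An analytic solution to covariance propagation in neural networks. In \emph{International Conference on Artificial Intelligence and Statistics}, 2024.

\end{thebibliography}

\end{document}
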